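\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Nonasymptotic testing in Gaussian regression models:\\ a short proof of the error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Zhu's finite sample Type I and Type II error bounds for testing $H_0:h(\theta^*)\in\Omega$ in a possibly nonlinear regression model with i.i.d.\ Gaussian noise of known variance. Each error is controlled by one tail of one Lipschitz function. The sharp Gaussian tail bound, which the original proof quotes, is obtained by following a forced harmonic oscillator for a quarter of a period. The critical value and the separation requirement are unchanged, and the error bounds $\alpha_1+\alpha_2$ and $\beta_1+\beta_2$ improve to $\max\{\alpha_1,\alpha_2\}$ and $\max\{\beta_1,\beta_2\}$. If the test also rejects when the statistic equals the critical value, the Type I bound needs a convention for choosing among optimal solutions. This convention is implicit in the original argument, and we show that the bound can fail without it.
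\end{abstract}

\section{Introduction}

A finite sample test needs a tail bound with explicit constants, because those constants enter its critical value. The sharp constant is also what makes such a bound hard to prove. Our goal is to justify the test of Zhu \cite{zhu}, sharp constant included, with as little machinery as possible.

The model is
\begin{equation}\label{model}
Y_i=g(V_i;\theta^*)+W_i,\qquad i=1,\dots,n,
\end{equation}
where $g$ is known, $\theta^*\in\R^p$ is unknown, and $W\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$ is independent of the covariates $V$, with $\sigma>0$ known. No relation between $p$ and $n$ is imposed. All probabilities and expectations are conditional on $V$. For $h:\R^p\to\R^m$ and a closed set $\Omega\subseteq\R^m$ such that $\Theta_0:=\{\theta:h(\theta)\in\Omega\}$ is nonempty, the hypotheses are
\[
H_0:\theta^*\in\Theta_0\quad\text{vs.}\quad H_1:\theta^*\notin\Theta_0.
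\]

The main result of \cite{zhu}, its Theorem 2.1, controls both errors of a test with a simulated critical value. We simplify the proof in two places. First, we derive Gaussian concentration from a one-line identity for an ordinary differential equation. The sharp constant comes from $\int_0^{\pi/2}\cos s\,ds=1$. Second, we regard the noise and the simulated draws as a single Gaussian vector, so that each error requires one application of the tail bound.

\subsection{The testing procedure}

Let $X\in\R^{n\times L}$ be a nonzero matrix whose $i$th row is a prespecified function of $V_i$, and fix $q\in[1,\infty]$. With $g(V;\theta)=\{g(V_i;\theta)\}_{i=1}^n$, put
\[
\Psi_q(\theta)=\Big\|\frac1nX^T[Y-g(V;\theta)]\Big\|_q,\qquad
D_q(\theta)=\Big\|\frac1nX^T[g(V;\theta^*)-g(V;\theta)]\Big\|_q.
\]
Given a critical value $r_{\alpha,q}$, the procedure computes
\begin{equation}\label{program}
(\hat\theta_\alpha,\hat\mu_\alpha)\in\arg\min_{(\theta,\mu)}\big\{\mu:\ \Psi_q(\theta)\le r_{\alpha,q}+\mu,\ \theta\in\Theta_0,\ \mu\ge0\big\}
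\end{equation}
and compares $\Psi_q(\hat\theta_\alpha)$ with $r_{\alpha,q}$. As in \cite{zhu}, a measurable optimal solution is taken as given.

When $\hat\mu_\alpha=0$, every $\theta\in\Theta_0$ with $\Psi_q(\theta)\le r_{\alpha,q}$ is optimal, including those at which equality holds. If the test rejects at equality, as it does in \cite{zhu}, the choice of solution therefore matters. The Type I argument there implicitly uses the following property under $H_0$:
\begin{equation}\label{tie}
\Psi_q(\theta^*)<r_{\alpha,q}\quad\Longrightarrow\quad\Psi_q(\hat\theta_\alpha)<r_{\alpha,q}.
\end{equation}
It holds if $\hat\theta_\alpha$ minimizes $\Psi_q$ over $\Theta_0$. More generally, it holds if one returns a point with $\Psi_q<r_{\alpha,q}$ whenever $\Theta_0$ contains one. Thus (\ref{tie}) is a convention for breaking ties and places no restriction on the model. Section \ref{additional} shows that it cannot simply be omitted.

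\subsection{Comparison with existing proofs}

The proof in \cite{zhu} quotes a sub-Gaussian bound for Lipschitz functions, which rests on infimum convolution and the Brunn--Minkowski inequality \cite{bl,maurey}. It then applies a rule for averages of sub-Gaussian variables, derives three tail bounds, and combines them by a union bound and by conditioning. We know of no later proof of the theorem. One could, however, substitute any other proof of the Gaussian concentration inequality \cite{borell,cis}, so those proofs are the relevant benchmark.

The standard ones use isoperimetry, It\^o calculus, the logarithmic Sobolev inequality or a diffusion semigroup; see \cite{ledoux}. The most elementary one with the sharp constant that we know is due to Bobkov, G\"otze and Houdr\'e \cite{bgh}; see \cite{houdre} and \cite[Theorem 13.9]{bss} for recent accounts. It first establishes a covariance representation. This is done either by differentiating an expectation along a Gaussian interpolation and integrating by parts, or by checking the formula on trigonometric polynomials and extending it by density. The representation yields a differential inequality for the Laplace transform, which is integrated in the manner of Herbst. We keep that last step and replace the representation, together with its proof, by the pointwise identity (\ref{turn}). Besides calculus, we need only that a smooth, divergence free vector field of linear growth has a volume preserving flow.

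Our argument draws on several earlier ideas. The Maurey--Pisier proof \cite{pisier} rotates a pair of independent Gaussian vectors through a right angle. It is very short, but it gives $2/\pi^2$ instead of $1/2$ in the exponent, which does not justify the critical value in \cite{zhu}. Our flow is that rotation with a force added. The invariance property of the flow is the basis of Hamiltonian Monte Carlo \cite{dkpr}, where the running time $\pi/2$ is familiar for Gaussian targets \cite{pp}. The use of couplings to prove concentration goes back to Marton \cite{marton}. The existence of a coupling with our bound (\ref{coupling}) is also known: it is the Gaussian case of \cite[Proposition 1.1]{kmp}, proved there with two Langevin diffusions and convergence to equilibrium. Finally, joint concentration of a statistic and an estimate of its mean has a precedent in \cite{abr}, for resampling. What we have not found in the literature is the derivation of sharp concentration from the forced quarter turn.

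\subsection{Organization of this paper}

The results are stated and discussed in Section \ref{main}. Appendix \ref{supp} contains the proofs; the complete proof of the theorem consists of Sections \ref{prelim}--\ref{pfthm}.

\section{Main results}\label{main}

We start with the classical tail bound, which we prove in Section \ref{pfprop}.

\medskip
\noindent\textbf{\textit{Proposition 2.1.}} \textit{Let $G\sim\mathcal N(\mathbf 0_d,I_d)$ and let $F:\R^d\to\R$ be $K$-Lipschitz for the Euclidean norm, with $K>0$. Then for all $t\ge0$,}
\[
\Pp\{F(G)\ge\E F(G)+t\}\le\exp\Big(-\frac{t^2}{2K^2}\Big).
\]

\subsection{Critical values, separation and the two errors}

Write $X_{\cdot j}$ for the $j$th column of $X$, and set
\[
N(z)=\frac\sigma n\|X^Tz\|_q,\qquad
\ell=\frac\sigma n\Big\|\big(\|X_{\cdot j}\|_2\big)_{j=1}^L\Big\|_q,\qquad
M=\E\Big\|\frac1nX^TW\Big\|_q.
\]
Let $Z_1,\dots,Z_R$, with $R\ge1$, be i.i.d.\ $\mathcal N(\mathbf 0_n,I_n)$ draws independent of $(V,W)$. For $a,b\in(0,1)$, put
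\[
\tau_{a,q}=\ell\sqrt{2\log(1/a)},\qquad t(a,b)=\tau_{a,q}+\frac{\tau_{b,q}}{\sqrt R}.
\]
Choose positive $\alpha_1,\alpha_2,\beta_1,\beta_2$ with $\alpha=\alpha_1+\alpha_2<1$ and $\beta=\beta_1+\beta_2<1$. In this notation, the critical value and the separation requirement of \cite[(24), (30), (31)]{zhu} are
\begin{align}
r_{\alpha,q}&=\frac1R\sum_{k=1}^RN(Z_k)+t(\alpha_1,\alpha_2),\label{crit}\\
\inf_{\theta\in\Theta_0}D_q(\theta)&\ge\delta_{\alpha,\beta,q}:=2M+t(\alpha_1,\alpha_2)+t(\beta_2,\beta_1).\label{sep}
\end{align}

\medskip
\noindent\textbf{\textit{Theorem 2.1.}} \textit{Assume (\ref{model}), with $W\sim\mathcal N(\mathbf 0_n,\sigma^2I_n)$ independent of $V$, $\sigma>0$ and $X\ne0$. For any $q\in[1,\infty]$, let $(\hat\theta_\alpha,\hat\mu_\alpha)$ be any optimal solution of (\ref{program}) with the critical value (\ref{crit}).}
\begin{enumerate}
\item[(i)] \textit{Under $H_0$, we have $\Pp\{\Psi_q(\hat\theta_\alpha)>r_{\alpha,q}\}\le\max\{\alpha_1,\alpha_2\}$. With the convention (\ref{tie}), we also have}
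\[
\Pp\{\Psi_q(\hat\theta_\alpha)\ge r_{\alpha,q}\}\le\max\{\alpha_1,\alpha_2\}<\alpha.\qquad\text{(Type I Error)}
\]
\item[(ii)] \textit{Under $H_1$ and (\ref{sep}), we have}
\[
\Pp\{\Psi_q(\hat\theta_\alpha)\le r_{\alpha,q}\}\le\max\{\beta_1,\beta_2\}<\beta.\qquad\text{(Type II Error)}
\]
\end{enumerate}

\subsection{Discussion of the results}\label{discussion}

First, the proof shows that the levels need not be split. It gives error bounds $\alpha$ and $\beta$ when $t(\alpha_1,\alpha_2)$ and $t(\beta_2,\beta_1)$ are replaced in (\ref{crit}) and (\ref{sep}) by the smaller numbers $\sqrt{1+1/R}\,\tau_{\alpha,q}$ and $\sqrt{1+1/R}\,\tau_{\beta,q}$.

Second, the event that controls the Type I error also gives the practical confidence region of \cite{zhu}. Whether or not $H_0$ holds, with probability at least $1-\max\{\alpha_1,\alpha_2\}$ every optimal solution satisfies
\begin{equation}\label{region}
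\hat\mu_\alpha\le D_q(\hat\theta_\alpha)\le2r_{\alpha,q}+\hat\mu_\alpha.
\end{equation}

Third, sharp concentration cannot be bypassed. Even with the original bound $\alpha_1+\alpha_2$, the theorem implies the Borell--Tsirelson--Ibragimov--Sudakov inequality for the maximum norm of a centered Gaussian vector, so every proof of the theorem also proves that inequality. The last two claims are verified in Section \ref{additional}.

\appendix
\section{Supplementary materials}\label{supp}

\subsection{Preliminary}\label{prelim}

We use one textbook fact about ordinary differential equations. Let $b$ be a smooth vector field on a Euclidean space with $\|b(y)\|_2\le C(1+\|y\|_2)$. Then the solutions of $\dot y_s=b(y_s)$ exist for all times, and each map $y_0\mapsto y_s$ is a diffeomorphism. If $\operatorname{div}b=0$, these maps preserve Lebesgue measure, because their Jacobian determinant solves $\dot J_s=(\operatorname{div}b)(y_s)J_s$ with $J_0=1$. This is Liouville's theorem \cite[\S16]{arnold}.

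\subsection{Proof of Proposition 2.1}\label{pfprop}

By scaling, take $K=1$. Since $F$ grows at most linearly, $\psi(\lambda)=\log\E e^{\lambda F(G)}$ is finite and smooth. It suffices to show that
\begin{equation}\label{laplace}
\psi(\lambda)\le\lambda\,\E F(G)+\lambda^2/2\qquad\text{for all }\lambda\ge0,
\end{equation}
because Markov's inequality with $\lambda=t$ then gives the claim. Convolution with a smooth probability density supported in $\{\|x\|_2\le\epsilon\}$ keeps $F$ $1$-Lipschitz and changes each side of (\ref{laplace}) by at most $\lambda\epsilon$. So we may assume that $F$ is smooth, with $\|\nabla F\|_2\le1$.

Fix $\lambda\ge0$ and consider, on $\R^d\times\R^d$, the system
\[
\dot x_s=v_s,\qquad\dot v_s=-x_s+\lambda\nabla F(x_s).
\]
Its vector field is smooth, has linear growth and has zero divergence, so the flow preserves Lebesgue measure. The flow also conserves the energy $\mathcal E(x,v)=\frac12\|x\|_2^2+\frac12\|v\|_2^2-\lambda F(x)$, whose time derivative is $\langle x-\lambda\nabla F,v\rangle+\langle v,-x+\lambda\nabla F\rangle=0$. Hence it preserves the probability density proportional to $e^{-\mathcal E}$.

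Draw $(x_0,v_0)$ from this density. Then $v_0$ is standard Gaussian. Every $x_s$ has density proportional to $e^{\lambda F(x)-\|x\|_2^2/2}$, so $\E F(x_s)=\psi'(\lambda)$. Along each trajectory, the product rule gives
\begin{equation}\label{turn}
\frac{d}{ds}\big(x_s\sin s+v_s\cos s\big)=\lambda\nabla F(x_s)\cos s.
\end{equation}
Integrating over $[0,\pi/2]$, we obtain
\begin{equation}\label{coupling}
\|x_{\pi/2}-v_0\|_2\le\lambda\int_0^{\pi/2}\cos s\,ds=\lambda.
\end{equation}
Since $F$ is $1$-Lipschitz,
\[
\psi'(\lambda)=\E F(x_{\pi/2})\le\E F(v_0)+\lambda=\E F(G)+\lambda.
\]
Together with $\psi(0)=0$, this proves (\ref{laplace}). \hfill$\square$

\subsection{Proof of Theorem 2.1}\label{pfthm}

Put $Z_0=W/\sigma$, so that $G=(Z_0,\dots,Z_R)$ is a standard Gaussian vector and $\Psi_q(\theta^*)=N(Z_0)$. Define
\[
F_\pm(G)=N(Z_0)\pm\frac1R\sum_{k=1}^RN(Z_k),\qquad\text{so that}\quad\E F_-(G)=0,\quad\E F_+(G)=2M.
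\]
The Cauchy--Schwarz inequality in each column of $X$ gives $N(z)\le\ell\|z\|_2$, so the seminorm $N$ is $\ell$-Lipschitz. The weight vector $(1,1/R,\dots,1/R)$ has length $\sqrt{1+1/R}$, so by Cauchy--Schwarz again, $F_\pm$ is $\ell\sqrt{1+1/R}$-Lipschitz. With $c=\max\{a,b\}$, we have $t(a,b)\ge(1+R^{-1/2})\tau_{c,q}\ge\sqrt{1+1/R}\,\tau_{c,q}$. Proposition 2.1 therefore gives
\begin{equation}\label{tail}
\Pp\{F_\pm(G)\ge\E F_\pm(G)+t(a,b)\}\le\max\{a,b\}.
\end{equation}

(i) The event $\{\Psi_q(\theta^*)\ge r_{\alpha,q}\}$ equals $\{F_-(G)\ge t(\alpha_1,\alpha_2)\}$, which has probability at most $\max\{\alpha_1,\alpha_2\}$ by (\ref{tail}). Outside this event and under $H_0$, the pair $(\theta^*,0)$ is feasible for (\ref{program}). Hence $\hat\mu_\alpha=0$ and $\Psi_q(\hat\theta_\alpha)\le r_{\alpha,q}$. The last inequality is strict under (\ref{tie}).

(ii) Since $\hat\theta_\alpha\in\Theta_0$, the triangle inequality and (\ref{sep}) give
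\[
\Psi_q(\hat\theta_\alpha)\ge D_q(\hat\theta_\alpha)-N(Z_0)\ge\delta_{\alpha,\beta,q}-N(Z_0).
\]
Thus $\Psi_q(\hat\theta_\alpha)\le r_{\alpha,q}$ forces $F_+(G)\ge2M+t(\beta_2,\beta_1)$. By (\ref{tail}), this has probability at most $\max\{\beta_1,\beta_2\}$. \hfill$\square$

\subsection{Additional derivations}\label{additional}

Nothing in this section is used in the proof of Theorem 2.1.

\medskip
\noindent\textbf{Ties.} Take $n=p=L=1$, $X=1$, $g(V;\theta)=\theta$, $\Theta_0=[0,\infty)$ and $\theta^*=0$. Then $\Psi_q(\theta)=|Y-\theta|$, and
\[
\hat\theta_\alpha=\max\{Y+r_{\alpha,q},0\},\qquad\hat\mu_\alpha=\max\{-Y-r_{\alpha,q},0\}
\]
is optimal for (\ref{program}). For this choice, $\Psi_q(\hat\theta_\alpha)\ge r_{\alpha,q}$ always holds, although $H_0$ is true. So the Type I bound with ``$\ge$'' is false if it is read as covering every optimal solution. The condition $X\ne0$ is needed for a similar reason: if $X=0$, the statistic and the critical value both vanish.

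\medskip
\noindent\textbf{The confidence region.} By (\ref{tail}), $N(Z_0)<r_{\alpha,q}$ with probability at least $1-\max\{\alpha_1,\alpha_2\}$. On this event, $|\Psi_q(\hat\theta_\alpha)-D_q(\hat\theta_\alpha)|\le N(Z_0)<r_{\alpha,q}$. Hence $(\hat\theta_\alpha,D_q(\hat\theta_\alpha))$ is feasible for (\ref{program}), which gives the lower bound in (\ref{region}). The upper bound follows from $\Psi_q(\hat\theta_\alpha)\le r_{\alpha,q}+\hat\mu_\alpha$.

\medskip
\noindent\textbf{Recovering concentration from the theorem.} Take $q=\infty$ and $\Theta_0=\{\theta^*\}$. Every nonzero centered Gaussian vector in $\R^L$ has the law of $U=\frac1nX^TW$ for some $n$ and $X$, and then $\ell^2=\max_j\operatorname{Var}(U_j)$. In the Type I bound $\alpha_1+\alpha_2$, let $R\to\infty$, using the strong law of large numbers and Fatou's lemma, and then let $\alpha_2\to0$. We obtain
\[
\Pp\big\{\|U\|_\infty>\E\|U\|_\infty+\ell\sqrt{2\log(1/\alpha_1)}\big\}\le\alpha_1\qquad\text{for all }\alpha_1\in(0,1),
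\]
which is the inequality named in Section \ref{discussion}.

\begin{thebibliography}{99}

\bibitem{abr} S. Arlot, G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \textit{Ann. Statist.} 38, 51--82.

\bibitem{arnold} V. I. Arnold (1989). \textit{Mathematical Methods of Classical Mechanics}, 2nd ed. Springer.

\bibitem{bss} A. S. Bandeira, A. Singer and T. Strohmer (2026). Mathematics of Data Science. arXiv:2607.11938.

\bibitem{bgh} S. G. Bobkov, F. G\"otze and C. Houdr\'e (2001). On Gaussian and Bernoulli covariance representations. \textit{Bernoulli} 7, 439--451.

\bibitem{bl} S. G. Bobkov and M. Ledoux (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \textit{Geom. Funct. Anal.} 10, 1028--1052.

\bibitem{borell} C. Borell (1975). The Brunn--Minkowski inequality in Gauss space. \textit{Invent. Math.} 30, 207--216.

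\bibitem{cis} B. S. Cirel'son, I. A. Ibragimov and V. N. Sudakov (1976). Norms of Gaussian sample functions. \textit{Lecture Notes in Math.} 550, 20--41.

\bibitem{dkpr} S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth (1987). Hybrid Monte Carlo. \textit{Phys. Lett. B} 195, 216--222.

\bibitem{houdre} C. Houdr\'e (2024). A covariance representation and an elementary proof of the Gaussian concentration inequality. arXiv:2410.06937.

\bibitem{kmp} K. A. Khudiakova, J. Maas and F. Pedrotti (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

\bibitem{ledoux} M. Ledoux (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem{marton} K. Marton (1986). A simple proof of the blowing-up lemma. \textit{IEEE Trans. Inform. Theory} 32, 445--446.

\bibitem{maurey} B. Maurey (1991). Some deviation inequalities. \textit{Geom. Funct. Anal.} 1, 188--197.

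\bibitem{pp} A. Pakman and L. Paninski (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \textit{J. Comput. Graph. Statist.} 23, 518--542.

\bibitem{pisier} G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. \textit{Lecture Notes in Math.} 1206, 167--241.

\bibitem{zhu} Y. Zhu (2019). Statistical inference and feasibility determination: a nonasymptotic approach. arXiv:1808.07127v3 (first version 2018).

\end{thebibliography}

\end{document}
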